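# Tolling users of different sizes: Optimal local tolls in weighted congestion games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The users of a road or a data link rarely place equal loads on it. How should they be charged, if each toll may depend only on its own resource? Paccagnan, Chandan, Ferguson and Marden found the optimal local tolls for users of equal weight. We extend their theorem to weighted users. For any finite population and positive basis latencies, a linear program gives the optimal local tolls. Its size is polynomial when the number of distinct weights is fixed. For arbitrary weights and polynomial latencies of degree at most $d$ with non-negative coefficients, the optimal price of anarchy is $B_{d+1}\exp((\kappa+o(1))\,d/\ln d)$ as $d\to\infty$. Here $B_{d+1}$ is the Bell number and $\kappa=(1-\ln 2)\ln 2$. This improves on the untolled value by a factor $e^{(1-o(1))d}$. The same formula holds for equal weights, so the ratio between local and global tolls is unbounded. For affine latencies, an explicit toll lowers the price of anarchy from $2.618$ to at most $2.072$, within 3% of the best possible. Our guarantees cover mixed and coarse correlated equilibria; pure equilibria need not exist.

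---

A truck slows a road more than a car does, and a video stream takes more of a link than a message does. When such users choose their routes selfishly, differences in size make the worst outcomes worse. Tolls can reduce the damage. The best known tolls for weighted users, however, are computed from the entire instance, including every user's origin and destination.

For users of equal size, Paccagnan et al. (1) showed how to do without this knowledge. Their main theorem obtains the best *local* tolls from a linear program, and up to degree six these tolls are nearly as efficient as global ones. This leaves two questions:

- What are the best local tolls when users have different weights, and what must they observe?
- Does local information remain nearly as good as global information as latencies become steeper?

In a weighted congestion game, each user $i\in N$ has a weight $w_i>0$ and selects a set of edges $a_i\in\mathcal A_i\subseteq 2^E$. Let $N_e(a)$ be the set of users on edge $e$ in allocation $a$. The load $x_e$ is their total weight. With latencies $\ell_e$ and tolls $\tau_e$, the system cost and the user costs are

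$$SC(a)=\sum_{e\in E}x_e\ell_e(x_e),\qquad C_i(a)=\sum_{e\in a_i}\big[w_i\ell_e(x_e)+\tau_e(i,N_e(a)\setminus\{i\})\big].$$

A mechanism $T$ is *local* if $\tau_e=T(\ell_e)$. A local toll may thus use the weights, and even the identities, of the users currently on its edge. As in (1), tolls do not count toward the system cost.

**Our Main Contributions.**

- We derive optimal local tolls for every finite weighted population. A single game certifies their optimality against all local mechanisms (Theorem 1).
- For polynomial latencies, we determine how the optimal price of anarchy grows with the degree. The result is new even for equal weights (Theorem 2).
- For degrees one to six, we give explicit tolls that beat the untolled price of anarchy for all weights and any number of users (Theorem 3).
- We show that these gains are impossible for tolls that see only the user's weight, the load and the number of users (Theorem 4).

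**Review of Tolling in Weighted Congestion Games.** Without tolls, the price of anarchy for degree $d$ is $\Phi_d^{d+1}$, where $\Phi_d>0$ solves $(x+1)^d=x^{d+1}$. For equal weights it is

$$U_d=\frac{(k+1)^{2d+1}-k^{d+1}(k+2)^d}{(k+1)^{d+1}-(k+2)^d+(k+1)^d-k^{d+1}},\qquad k=\lfloor\Phi_d\rfloor.$$

Both values are due to Aland et al. (2). Global tolls achieve $B_{d+1}$, with or without weights (3–6), and approximating the minimum cost within a smaller factor is NP-hard (5, 6).

Optimal local tolls for equal weights were obtained in (1) and, independently, in (7). For weighted games we know of no earlier local toll with a guarantee below $\Phi_d^{d+1}$. The optimal cost-sharing rules of (8) must be budget balanced and guarantee pure equilibria. The local scheduling policies of (9, 10) concern a different objective, weighted completion time.

Our program builds on smoothness and primal-dual arguments (11, 12) and on the parametrization used in (1, 13). A program with several classes of agents appears in (14), for utility design under limited information. Reading a dual solution as a game of indifferent users extends an idea of (7). Our other lower bounds are in the spirit of the layered load-balancing instances of (15, 16). Comparing weighted loads with random unit loads by convexity is familiar from (6, 17). The main new ingredient is to measure the load of an edge in units of its heaviest user.

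## Results

Latencies have the form $\ell=\sum_{j=1}^m\alpha_jb_j$, with $\alpha_j\ge0$ and given bases $b_j:(0,\infty)\to(0,\infty)$. Polynomial latencies of degree at most $d$ have bases $1,x,\dots,x^d$. The price of anarchy over a class of games $\mathcal G$ is

$$\mathrm{PoA}(T)=\sup_{G\in\mathcal G}\ \sup_\sigma\ \frac{\mathbb E_{a\sim\sigma}SC(a)}{\min_aSC(a)}.$$

Here $\sigma$ ranges over coarse correlated equilibria, that is, distributions with $\mathbb E\,C_i(a)\le\mathbb E\,C_i(a_i',a_{-i})$ for all $i$ and $a_i'\in\mathcal A_i$. All our lower bounds use pure Nash equilibria, so the results also hold for mixed and correlated equilibria.

For a finite multiset of weights $S$, let $W(S)$ be its sum and $M(S)$ its largest element, both zero if $S$ is empty. We write $+$ and $-$ for adding and removing elements, and sums over multisets respect multiplicity. Set $c_j(S)=W(S)\,b_j(W(S))$ and $c_j(\emptyset)=0$.

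Functions $f_1,\dots,f_m$ define a *linear* mechanism. It charges a user of weight $v$, who shares the edge with users of weights $S$, the toll

$$T(\ell)(v,S)=\sum_{j=1}^m\alpha_j\big[f_j(v,S)-v\,b_j(W(S)+v)\big].\tag{1}$$

**Optimal Local Tolls.** A *population* $P$ is a non-empty finite multiset of weights. Let $\mathcal G(P)$ contain all games whose users' weights form a sub-multiset of $P$.

> **Theorem 1.** For each $j$, let $(f_j,\lambda_j(P))$ solve the linear program
> $$\min_{f,\lambda}\ \lambda\quad\text{s.t.}\quad c_j(X+Y)-\lambda c_j(X+Z)\le\sum_{v\in Y}f(v,X+Y-v)-\sum_{v\in Z}f(v,X+Y)\tag{2}$$
> for all multisets $X,Y,Z$ with $X+Y+Z\subseteq P$. Let $\lambda(P)=\max_j\lambda_j(P)$.
>
> (i) The mechanism in Eq. (1) has price of anarchy $\lambda(P)$ over $\mathcal G(P)$, and no local mechanism does better.
>
> (ii) Some game in $\mathcal G(P)$ has an allocation that costs $\lambda(P)$ times the optimum and is a pure Nash equilibrium under every local mechanism.
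>
> (iii) Over all weighted games, the optimal local price of anarchy is $\sup_P\lambda(P)$. If this is finite, one linear mechanism attains it.

For $n$ users with $q$ distinct weights, the program has at most $(n+1)^{3q}$ constraints. For unit weights, dividing by $\lambda$ gives the program of (1) with $\rho=1/\lambda$. Even in that case the theorem says more: tolls that discriminate by identity cannot help.

The exact optimum may involve subsidies. If the bases are non-decreasing, non-negative tolls come arbitrarily close to $\lambda(P)$. They also come arbitrarily close to each upper bound below (supplementary Section 2).

**Local tolling vs Global tolling.** Let $\Lambda_d$ be the optimal local price of anarchy over all weighted games with polynomial latencies of degree at most $d$. Let $\Lambda_d^{\rm unit}\le\Lambda_d$ be its counterpart for any number of users of unit weight.

> **Theorem 2.** Let $\kappa=(1-\ln2)\ln2\approx0.2127$. As $d\to\infty$, both $\Lambda_d$ and $\Lambda_d^{\rm unit}$ are of the form
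> $$B_{d+1}\exp\left(\Big(\kappa+O\Big(\frac{\ln\ln d}{\ln d}\Big)\Big)\frac d{\ln d}\right).$$
> The upper bound is achieved by an explicit linear mechanism that observes only $v$, $W(S)$ and $M(S)$. Moreover, $\Phi_d^{d+1}/\Lambda_d=e^{(1-o(1))d}$.

Weights therefore cost nothing at this level of precision. Locality does have a cost: $\Lambda_d^{\rm unit}/B_{d+1}$ grows faster than any polynomial in $d$. The near agreement between local and global tolls observed in (1) does not persist at high degree.

**Polynomials of low degree.** Theorem 2 is asymptotic, and its construction requires very large $d$. Different tolls cover the degrees met in practice.

> **Theorem 3.** We have $\Lambda_1\le(25+7\sqrt{17})/26<2.072$. For $d=2,3,4,5,6$, the value $\Lambda_d$ is at most $8.2$, $31$, $135$, $650$, $3400$, respectively. Each bound is achieved by an explicit linear mechanism that does not depend on the population.

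| $d$ | No toll (2) | Load-based tolls, lower bound (Thm. 4) | **Local tolls, upper bound (Thm. 3)** | Local tolls, lower bound (1) | Global tolls (4, 6) |
|---|---|---|---|---|---|
| 1 | 2.618 | 2.5 | **2.072** | 2.012 | 2 |
| 2 | 9.909 | 9.583 | **8.2** | 5.101 | 5 |
| 3 | 47.82 | 41.54 | **31** | 15.55 | 15 |
| 4 | 277.0 | 267.6 | **135** | 55.45 | 52 |
| 5 | 1858 | 1514 | **650** | 220.4 | 203 |
| 6 | 14099 | 12345 | **3400** | 967.5 | 877 |

*Table 1. Price of anarchy in weighted games with polynomial latencies of degree at most $d$ (rounded). The fifth column lists the unit-weight optima of (1). By Theorem 1, they bound every local mechanism from below.*

**Load-based tolls gain little.** Call a local mechanism *load-based* if its toll depends only on the latency function, the user's weight, the load, and the number of users on the edge.

> **Theorem 4.** For every $d\ge1$, every load-based mechanism has price of anarchy at least $U_d\ge\Phi_d^d$ over weighted games with latency $x^d$. This holds even when each action is a single edge.

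Load-based tolls thus improve on the untolled system by a factor of at most $\Phi_d=O(d/\ln d)$. Observing the largest weight on the edge makes the improvement exponential.

## Discussion and Conclusions

Optimal local tolls remain linear, and computable by linear programming, when users have different weights. For steep polynomial latencies, the load and the largest weight describe an edge well enough to match the equal-weight optimum up to a factor $\exp(o(d/\ln d))$.

Two limitations remain. First, we do not determine $\Lambda_d$ exactly for any fixed $d\ge1$. The bounds in Table 1 differ by less than 3% for $d=1$, and by a factor of about $3.5$ for $d=6$. Second, our tolls are not guaranteed to admit pure equilibria, although mixed equilibria always exist. The best guarantee compatible with pure equilibria is left open.

# Supplementary Material

## 1. Optimal local tolls

**Proof of Theorem 1.** The program is feasible. Take $f(v,S)=v\,b_j(W(S)+v)$. The constraints with $X+Z=\emptyset$ hold with equality, and the finitely many others hold for large $\lambda$. A constraint with $X\ne\emptyset$ and $Y=Z=\emptyset$ gives $\lambda\ge1$. An optimal solution therefore exists.

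*Part 1: upper bound.* Each $f_j$ remains feasible with $\lambda=\lambda(P)$. Let $a^*$ be an optimal allocation and $a$ any allocation. Let $X_e$, $Y_e$, $Z_e$ list the weights of the users who select $e$ in both, only in $a$, and only in $a^*$. Then

$$\sum_i\big[C_i(a)-C_i(a_i^*,a_{-i})\big]=\sum_{e,j}\alpha_{e,j}\Big[\sum_{v\in Y_e}f_j(v,X_e+Y_e-v)-\sum_{v\in Z_e}f_j(v,X_e+Y_e)\Big].$$

By Eq. (2), the right side is at least $SC(a)-\lambda\,SC(a^*)$. In a coarse correlated equilibrium the left side has non-positive expectation. Hence $\mathbb E\,SC(a)\le\lambda\,SC(a^*)$.

*Part 2: one game for all mechanisms.* Fix $j$ with $\lambda_j(P)=\lambda(P)$. Let $N$ be a set of users with weights $P$. For $A\subseteq N$, let $c(A)$ be the value of $c_j$ on the weights of $A$. Consider minimizing $\lambda$ subject to

$$c(A)-\lambda c(A')\le\sum_{i\in A\setminus A'}g(i,A\setminus\{i\})-\sum_{i\in A'\setminus A}g(i,A)\qquad\forall A,A'\subseteq N.$$

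Every feasible point of Eq. (2) gives a feasible point here. Conversely, averaging $g$ over the weight-preserving permutations of $N$ gives a feasible point of Eq. (2). The value of this program is thus $\lambda(P)$.

By strong duality, there is $\theta\ge0$ with $\sum\theta(A,A')c(A')=1$ and $\sum\theta(A,A')c(A)=\lambda(P)$, such that

$$\sum_{A'\not\ni i}\theta(D\cup\{i\},A')=\sum_{A'\ni i}\theta(D,A')\qquad\forall i\in N,\ D\subseteq N\setminus\{i\}.\tag{3}$$

The non-negative solutions of Eq. (3) form a rational polyhedral cone. So $\theta$ is a positive combination of integer points of the cone. By weak duality, the functional $\sum\theta(A,A')[c(A)-\lambda(P)c(A')]$ is non-positive on the cone. It vanishes at $\theta$, and hence at each of these integer points. At least one of them has $\sum\theta(A,A')c(A')>0$. Replace $\theta$ by that point.

Create $\theta(A,A')$ edges of type $(A,A')$, each with latency $b_j$. User $i$ has two actions: $a_i$ contains the edges with $i\in A$, and $a_i'$ contains those with $i\in A'$. Then $SC(a)=\lambda(P)\,SC(a')>0$.

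Suppose that $i$ alone switches from $a_i$ to $a_i'$. The left side of Eq. (3) counts the edges she leaves on which the other users are exactly $D$. The right side counts the edges she enters on which the other users are exactly $D$. Her cost is therefore unchanged under every local mechanism, and $a$ is a pure Nash equilibrium. With Part 1, which also shows that $a'$ is optimal, this proves (i) and (ii).

*Part 3: all populations.* Let $\Lambda=\sup_P\lambda(P)$. By (ii), no local mechanism beats $\Lambda$. Suppose $\Lambda<\infty$, fix $j$, and set $\lambda=\Lambda$. The constraints $(X,Y,Z)=(S,\{v\},\emptyset)$ and $(\emptyset,S,\{v\})$ imply

$$-\Lambda c_j(S)\le f(v,S)\le\Lambda c_j(\{v\})+\sum_{u\in S}f(u,S-u).$$

By induction on the size of $S$, each $f(v,S)$ lies in a compact interval that does not depend on $P$. The product of these intervals is compact, and each constraint defines a closed subset of it. Any finitely many constraints belong to the program of a single population, so they can be satisfied together. Hence one function $f$ satisfies all constraints, and Part 1 applies. ∎

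## 2. Tolls for arbitrary populations

From now on, $p=d+1$. Call $f\ge0$ a *$\lambda$-certificate for degree $d$* if $f(v,S)\le f(v,S+v)$ for all $v,S$, and

$$W(S)^p-\lambda W(Q)^p\le\sum_{v\in S}f(v,S-v)-\sum_{v\in Q}f(v,S)\tag{4}$$

for all finite multisets $S,Q$.

**Lemma 1.** *Suppose each degree $0,\dots,d$ has a certificate with parameter at most $\lambda$. Then the associated linear mechanism has price of anarchy at most $\lambda$ over all weighted games of degree at most $d$.*

*Proof.* Apply Eq. (4) with $S=X+Y$ and $Q=X+Z$. Each $v\in X$ contributes $f(v,S-v)-f(v,S)\le0$ to the right side. Removing these terms gives Eq. (2), and Part 1 above applies. ∎

For degree zero, $f(v,S)=v$ is a $1$-certificate. For every degree, $f^0(v,S)=2v(W(S)+v)^d$ is a $\lambda^0$-certificate with $\lambda^0$ finite. Indeed, with $W=W(S)$ and $V=W(Q)$, the right side of Eq. (4) is at least $2W^p-2V(W+V)^d$. The claim follows because $(2t(1+t)^d-1)/t^p$ is bounded above for $t>0$.

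**Non-negative tolls.** If $f$ is a $\lambda$-certificate, then $(1-\varepsilon)f+\varepsilon f^0$ is a certificate with parameter $(1-\varepsilon)\lambda+\varepsilon\lambda^0$. Use the same $\varepsilon$ for all degrees, and divide all user costs by $2\varepsilon$. The equilibria do not change, and the toll for each basis becomes $\frac{1-\varepsilon}{2\varepsilon}f\ge0$. The guarantee tends to $\lambda$ as $\varepsilon\to0$.

In Theorem 1 with non-decreasing bases, first replace $f$ by $\max(f,0)$. The new constraint $(X,Y,Z)$ follows from the old constraint $(X,Y,Z')$, where $Z'$ keeps those $v\in Z$ with $f(v,X+Y)>0$. Then mix with the feasible function $v\,b_j(W(S)+v)$ and divide by $\varepsilon$.

## 3. Local tolling vs global tolling

**Proof of Theorem 2.** Throughout, $p$ is large. Define $r$ by $r\ln r=p$, so that

$$r=\frac d{\ln d}\Big(1+O\Big(\frac{\ln\ln d}{\ln d}\Big)\Big).$$

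The concave function $\varphi(x)=p\ln x-x\ln x+x$ is maximized at $r$. The classical estimate $B_p\sim p^{-1/2}r^{p+1/2}e^{r-p-1}$ (18) gives

$$\ln B_p=\varphi(r)+O(\ln p).\tag{5}$$

*Part 1: lower bound with unit weights.* Let $k=\lceil r\rceil$, and let $u_0$ be the least integer with $u_0!\ge2^p$. Stirling's formula gives $u_0=r\ln2+O(r/\ln r)$, so $3\le u_0<k$. For $0\le u\le k$, define

$$\mu(u)=\frac{2^{\max(u-u_0,0)}}{u!},\qquad \nu(u)=\begin{cases}1&u<u_0,\\2&u_0\le u<k,\\0&u=k.\end{cases}$$

Consider Eq. (2) for the basis $x^d$ and $k+1$ unit weights. Write $F(u)=f(1,S)$ when $S$ has $u-1$ elements. The constraint with $X=\emptyset$, $|Y|=u$ and $|Z|=\nu(u)$ reads

$$u^p-\lambda\nu(u)^p\le uF(u)-\nu(u)F(u+1).$$

Multiply by $\mu(u)$ and sum over $u$. The right sides cancel, since $(u+1)\mu(u+1)=\nu(u)\mu(u)$ for $u<k$. Beyond $u_0$ the sequence $\mu$ at least halves at each step, so

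$$\sum_u\mu(u)\nu(u)^p\le e+2\cdot2^p/u_0!\le e+2.$$

It follows that $\lambda\ge2^{k-u_0}k^p/((e+2)\,k!)$. By Theorem 1, Stirling's formula and Eq. (5),

$$\ln\Lambda_d^{\rm unit}\ge\ln B_p+\kappa r-O(r/\ln r).$$

*Part 2: the toll.* Set

$$\delta=\frac{8\ln\ln r}{\ln r},\qquad x_0=\sqrt r,\qquad x_1=(\ln2-\delta)r,\qquad x_2=(1+\delta)r.$$

Let $\Psi:[1,\infty)\to[1,\infty)$ be the continuous non-decreasing function that equals $1$ on $[1,x_0]$ and satisfies

$$(\ln\Psi)'(x)=\begin{cases}\ln((1-\delta)x)&x_0<x<x_1,\\ \ln((1-\delta)x/2)&x_1<x<x_2,\\ d/x&x>x_2.\end{cases}$$

Define $\Gamma(x)=1+(x-1)\Psi(x)$ and $\lambda=p\sup_{x\ge1}x^p/\Gamma(x)$. Part 4 shows that $\lambda$ is finite. With $W=W(S)$ and $M=M(S)$, set

$$f(v,S)=\begin{cases}\lambda v^p&v>M,\\ \lambda\,vM^d\,\Psi\big((W+v)/M\big)&v\le M.\end{cases}$$

We prove in Part 3 that, for all $x\ge1$ and all finite families $v_i\in(0,1]$ with sum $V$,

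$$\sum_iv_i\Psi(x+v_i)\le(1-1/p)\,\Gamma(x)+V^p.\tag{6}$$

We first deduce that $f$ is a $\lambda$-certificate. The inequality $f(v,S)\le f(v,S+v)$ holds because $\Psi\ge1$ is non-decreasing. For $S=\emptyset$, Eq. (4) follows from the superadditivity of $t^p$.

Otherwise, by homogeneity, assume $M=1$ and write $x=W$. One heaviest user in $S$ incurs at least $\lambda$. Every other user incurs $\lambda\Psi(x)$ per unit of weight. Thus $\sum_{v\in S}f(v,S-v)\ge\lambda\Gamma(x)$. Apply Eq. (6) to the elements of $Q$ that are at most $1$, and absorb the rest by superadditivity. This gives

$$\sum_{v\in Q}f(v,S)\le\lambda(1-1/p)\Gamma(x)+\lambda W(Q)^p.$$

Eq. (4) follows because $\lambda\Gamma(x)/p\ge x^p$.

*Part 3: proof of Eq. (6).* If $x\le x_0-1$, the left side equals $V$. Young's inequality gives $V\le1-1/p+V^p/p$, which suffices.

Let $x>x_0-1$. Define $R\in[1,r]$ in three cases:

- (a) if $x<x_1$, let $R=(1-\delta)(x+1)$;
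- (b) if $x_1\le x\le x_2$, let $R=(1-\delta)(x+1)/2$, which is at least $r/4$;
- (c) if $x>x_2$, let $R=e^{d/x_2}$, which is at most $r^{1-\delta/2}=r/(\ln r)^4$.

In each case $(\ln\Psi)'\le\ln R$ on $[x,x+1]$. The left side of Eq. (6) is therefore at most

$$\Psi(x)\sum_iv_iR^{v_i}\le\Psi(x)RV.$$

Let $\bar V=(R\Psi(x))^{1/d}$. If $V\ge\bar V$, this bound is at most $V^p$ and we are done. It remains to show that $V<\bar V$ implies

$$\sum_iv_iR^{v_i}\le(1-1/p)(x-1).\tag{7}$$

On $[1,x_2]$ we have $(\ln\Psi)'\le\ln r$. Hence, for $y\le x_2$,

$$(r\Psi(y))^{1/d}\le\exp\big(y/r+O(\ln p/p)\big).\tag{8}$$

Let $h=1$ in case (a) and $h=2$ in case (b). Eq. (8) bounds $\bar V$ by $2e^{-\delta+o(\delta)}$ in case (a), and by $e^{1+o(1)}$ in case (b). Since $e<3$, in both cases $\bar V\le(h+1)(1-\delta/2)$. So at most $h$ of the $v_i$ exceed $1-\delta/2$, and

$$\sum_iv_iR^{v_i}\le hR+3R^{1-\delta/2}\le(1-\delta)(x+1)\big(1+3R^{-\delta/2}\big).$$

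Here $R\ge\sqrt r/2$, so $R^{-\delta/2}\le2/(\ln r)^2=o(\delta)$. Also $1/x=o(\delta)$ and $1/p=o(\delta)$. This proves Eq. (7) in cases (a) and (b).

In case (c), $\Psi(x)=\Psi(x_2)(x/x_2)^d$. Eq. (8) at $y=x_2$ then gives $\bar V\le3x/r$. The left side of Eq. (7) is at most $R\bar V\le3x/(\ln r)^4$, which again suffices.

*Part 4: the value of $\lambda$.* On $[1,x_0]$, the ratio $x^p/\Gamma(x)=x^d$ is increasing. For $x\ge x_0$ it is at most $2x^d/\Psi(x)$, and this function is constant beyond $x_2$. Thus

$$\lambda\le2p\max_{x_0\le x\le x_2}x^p/\Psi(x).$$

On this interval, integrating $(\ln\Psi)'$ gives

$$\ln\Psi(x)\ge x\ln x-x-(x_2-x_1)\ln2-O(\delta r)=x\ln x-x-\kappa r-O(\delta r).$$

Using $\varphi(x)\le\varphi(r)$ and Eq. (5), we obtain $\ln\lambda\le\ln B_p+\kappa r+O(\delta r)$.

There are therefore constants $C,j_0$ such that every degree $j\ge j_0$ has a certificate with parameter at most

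$$B_{j+1}\exp\Big(\Big(\kappa+C\,\frac{\ln\ln j}{\ln j}\Big)\frac j{\ln j}\Big).$$

This expression is eventually increasing and tends to infinity. Use $f^0$ for the degrees below $j_0$. Lemma 1 then gives the upper bound on $\Lambda_d$.

Finally, $\ln\Phi_d=d\ln(1+1/\Phi_d)$ implies $\Phi_d\ln\Phi_d<d<(\Phi_d+1)\ln\Phi_d$. Hence $\Phi_d=r-O(1)$ and $\ln\Phi_d^{p}=p\ln r-O(\ln p)$. Since $\ln\Lambda_d=p\ln r-p+O(r)$, the last claim follows. ∎

## 4. Polynomials of low degree

**Proof of Theorem 3.** The stated bounds increase with the degree. By Lemma 1, it suffices to give one certificate for each degree $1,\dots,6$.

*Part 1: degree one.* Let $\gamma=(\sqrt{17}-3)/4$, so that $2\gamma^2=1-3\gamma$. Set

$$\beta=1-2\gamma,\qquad\rho=2\gamma-\gamma^2,\qquad\lambda=1/\rho=(25+7\sqrt{17})/26.$$

Define

$$z(S)=\gamma W(S)+\beta M(S),\qquad\psi(v,z)=2vz+\max(v-z,0)^2,\qquad f(v,S)=\lambda\,\psi(v,z(S)).$$

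Since $\psi$ is non-decreasing in $z\ge0$, we have $f(v,S)\le f(v,S+v)$. The function $\psi(\cdot,z)$ is convex and vanishes at zero, so it is superadditive. Therefore

$$\sum_{v\in Q}\psi(v,z)\le\psi(W(Q),z)\le z^2+W(Q)^2.$$

Eq. (4) thus reduces to

$$\Delta:=\sum_{v\in S}\psi(v,z(S-v))-z(S)^2-\rho W(S)^2\ge0.$$

This is trivial for $S=\emptyset$. Otherwise, normalize $M(S)=1$ and set aside one heaviest user. Let $t$ be the total weight of the others, and $s\in[0,1]$ their largest weight. Then $z:=z(S)=1-\gamma+\gamma t$.

The heaviest user contributes $\psi(1,y)$ with $y=\gamma t+\beta s$. The others contribute at least $2t(z-\gamma s)$ in total. Expanding, and using $(1-\gamma)^2-\rho=\gamma(1-2\beta)$, gives

$$\Delta\ge H(t,s):=\psi(1,y)-1+2\gamma t(1-2\beta-s).$$

We show that $H\ge0$ for all $t\ge0$ and $s\in[0,1]$. If $y\le1$, then $\psi(1,y)-1=y^2\ge4\gamma\beta ts$. Hence

$$H\ge2\gamma t(1-2\beta)(1-s)\ge0,$$

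because $\beta<1/2$. If $y\ge1$, then $\psi(1,y)=2y$ and $\partial H/\partial t=2\gamma(2-2\beta-s)>0$. So $H$ is at least its value at $t=(1-\beta s)/\gamma$. There $y=1$, and the first case applies.

*Part 2: higher degrees.* Suppose that $0<z_1\le z_2\le\cdots$ satisfy $pz_1^d\ge1$ and, with $z_0=0$,

$$d\,z_{u+1}^p+(u+1)^p/\lambda\le1+p\,u\,z_u^d\qquad(u=0,1,2,\dots).\tag{9}$$

For non-empty $S$ with $M=M(S)$, set aside one heaviest user. Mark each remaining user independently, with probability equal to her weight divided by $M$. Let $J_S$ be the number of marked users, and define

$$f(v,S)=\begin{cases}\lambda v^p&v>M(S),\\ \lambda p\,vM^d\,\mathbb E\big[z_{J_S+1}^d\big]&v\le M(S).\end{cases}$$

The marking only defines an expectation, so the toll is deterministic. Monotonicity of $z_u$ and $pz_1^d\ge1$ give $f(v,S)\le f(v,S+v)$. For $S=\emptyset$, Eq. (4) again follows from superadditivity.

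Otherwise, normalize $M=1$ and write $J=J_S$. The user set aside incurs at least $\lambda$. Any other user, with weight $v$ and marking indicator $I$, incurs

$$\lambda pv\,\mathbb E[z^d_{J-I+1}]=\lambda p\,\mathbb E[Iz_J^d],$$

by independence. Summing over users,

$$\sum_{v\in S}f(v,S-v)\ge\lambda\,\mathbb E\big[1+pJz_J^d\big].$$

Let $V$ be the total weight of the elements of $Q$ that are at most $1$. Young's inequality gives $pVz^d\le V^p+dz^p$. Absorbing the larger elements by superadditivity,

$$\sum_{v\in Q}f(v,S)\le\lambda\,\mathbb E\big[dz_{J+1}^p\big]+\lambda W(Q)^p.$$

By Eq. (9), the difference of the two sums is at least $\mathbb E[(J+1)^p]-\lambda W(Q)^p$. Since $\mathbb E[J+1]=W(S)$, Jensen's inequality yields Eq. (4).

It remains to solve Eq. (9). Choose $z_1,\dots,z_K$, and continue with $z_u=z_K(u+1)/(K+1)$ for $u>K$. All constraints with $u\ge K$ follow from

$$d\,z_K^p\Big(\frac{K+2}{K+1}\Big)^p+\frac{(K+1)^p}{\lambda}\le pKz_K^d.\tag{10}$$

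To see this, drop the term $1$ from Eq. (9) and divide by $(u+1)^p$. For $u\ge K$, the left side then decreases in $u$ and the right side increases.

Direct substitution shows that the following exact decimal values satisfy $pz_1^d\ge1$, Eq. (9) for $u<K$, and Eq. (10).

| $d$ | $\lambda$ | $z_1,\dots,z_K$ | Sides of Eq. (10), rounded |
|---|---|---|---|
| 2 | 8.2 | 0.760, 0.957, 1.169, 1.400, 1.667 | $41.05<41.68$ |
| 3 | 31 | 0.753, 0.924, 1.118, 1.334, 1.582 | $76.62<79.19$ |
| 4 | 135 | 0.756, 0.902, 1.077, 1.277, 1.506 | $124.58<128.60$ |
| 5 | 650 | 0.764, 0.888, 1.044, 1.226, 1.433 | $180.95<181.28$ |
| 6 | 3400 | 0.774, 0.880, 1.019, 1.185, 1.374, 1.589 | $633.03<676.07$ |

This completes the proof. ∎

## 5. Price of anarchy of load-based tolls

**Proof of Theorem 4.** Let $k=\lfloor\Phi_d\rfloor$ and $s_u=u^p/(u+1)^d$. Since $s_k\le1<s_{k+1}$, there is a rational $\pi\in(0,1]$ with $\pi s_k+(1-\pi)s_{k+1}=1$. Solving for $\pi$ gives

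$$\frac{\pi}{(k+1)^d}+\frac{1-\pi}{(k+2)^d}=\frac1{U_d}.\tag{11}$$

In particular, $U_d\ge(k+1)^d\ge\Phi_d^d$.

We build layers $0,\dots,L$ of edges with latency $x^d$. Each edge has a *nominal load*. Layer $0$ has $D$ edges of nominal load $1$, where $D$ is the $L$-th power of the denominator of $\pi$.

For $t<L$, consider the edges of layer $t$ that have a given nominal load $W$. A fraction $\pi$ of them carry $k+1$ users of weight $W/(k+1)$. The rest carry $k+2$ users of weight $W/(k+2)$. The choice of $D$ makes all these counts integers. Each such user, of weight $w$, has one alternative action: a new edge in layer $t+1$ with nominal load $W-w$. In layer $L$, the nominal load of each edge is carried by one user with no alternative.

Finally, fix $\varepsilon>0$. To every edge of every layer $t$, add users with no alternative and total weight $\varepsilon$, so that the edge carries exactly $L+k+3-t$ users.

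A user who switches alone finds the same load and the same number of users as before. The allocation is therefore a pure Nash equilibrium under every load-based mechanism.

An edge of nominal load $W$ split among $u+1$ users generates edges whose nominal loads have $p$-th powers summing to $s_uW^p$. By the choice of $\pi$, the $p$-th powers of the nominal loads sum to $D$ in every layer. The equilibrium thus costs at least $(L+1)D$.

Now move every user who has an alternative, and let $\varepsilon\to0$. Layer $0$ costs nothing. By Eq. (11), each of the layers $1,\dots,L-1$ costs $D/U_d$. Each edge of layer $L$ carries the nominal load of the edge that generated it, so that layer costs at most $(k+2)D$. The price of anarchy is therefore at least

$$\frac{L+1}{(L-1)/U_d+k+2},$$

which tends to $U_d$ as $L\to\infty$. ∎
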